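# A quasi-polynomial lower bound for weighted kurtosis matrices under different scatter matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the kurtosis matrix can be adapted to groups with different scatter matrices by changing the function of the Mahalanobis distance that weights the observations. We construct mixtures of three normal groups in $\mathbb R^p$, of equal size and arbitrarily well separated, whose covariance matrices agree in every direction up to any prescribed relative error. For every weight function of unit variance, the eigenvalue of Fisher's direction is within $p^{-c\log p}$ of the noise eigenvalue, where $c>0$ depends on that error. The order $\log p$ of the exponent is optimal in the family considered. For smooth weights satisfying a moment condition, and sample sizes $p^8\le n\le p^{c\log p}$, no eigenvector of the estimated matrix separates the groups as $p\to\infty$. The direction of minimum sample kurtosis does separate them.

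*AMS subject classifications:* 62H30, 62H12.

*Keywords:* Cluster analysis; Fisher subspace; Invariant coordinate selection; Kurtosis matrix; Lower bound; Projection Pursuit.

## 1. Introduction

When a sample in $\mathbb R^p$ comes from a few populations, their means differ in only a few directions, and it is useful to find these before clustering. One approach is to optimize the kurtosis coefficient of the projected data, see [11]. A cheaper one, studied by Peña, Prieto and Viladomat [12], is to compute the eigenvectors of a kurtosis matrix. This is a covariance matrix in which each standardized observation is weighted by its squared Mahalanobis distance. For elliptical groups with a common scatter matrix, some of its eigenvectors span Fisher's subspace. Caussinus and Ruiz-Gazen [5] use other functions of the distance as weights, and Tyler et al. [15] use general pairs of scatter matrices. Becquart et al. [2] examine when the relevant eigenvalues can be told from the rest under a common scatter matrix, and find that failures seem rare.

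With different scatter matrices, the kurtosis matrix contains additional terms that may hide the means. The paper [12] closes by asking for variations of the matrix that are less affected by these terms. The first variation to try is a different weight function, and there is evidence in its favour. Brubaker and Vempala [3] use an exponentially weighted mean and covariance matrix to cluster $k$ normal groups with arbitrary covariances from polynomially many observations. They require good separation in every direction of a $(k-1)$-dimensional subspace.

We show that no weight function solves the problem in general. Our example has three equal groups with collinear means, and covariance matrices within a factor $1\pm\eta$ of their average. In the worst case over the family we define, the best possible ratio between the squared eigenvalue gap and the variance of the weight is
$$\exp\left\{-\frac{(1+o(1))\log^2p}{\log(1/\eta)+O(1)}\right\}$$
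for fixed $\eta\le1/4$. This covers all square-integrable weights at once. We then consider the estimated matrix, standardized with the sample mean and covariance. For smooth weights satisfying a moment condition, all its eigenvectors fail when $p^8\le n\le p^{c\log p}$. The simulations in [12] favour the matrix over the kurtosis directions when $n/p$ is large. In our example the order is reversed even when $n/p$ exceeds every power of $p$.

The earlier lower bounds that we know for a fixed number of normal groups are polynomial in $p$. For two balanced groups with a common covariance, Davis et al. [6] show that a fourth-moment spectral method works with about $p^2$ observations. They, and Mao and Wein [8], give evidence that this order is needed for broad classes of methods. Diakonikolas et al. [7] hide a direction by matching moments, an idea that we also use. Their bounds hold for all statistical query algorithms, but are superpolynomial only when the number of groups grows. We keep three groups and do the matching with the spectra of the scatter matrices. Tan and Vershynin [14] give a non-normal distribution whose exponentially weighted covariance matrices are scalar, but it is supported on the coordinate axes and is not a finite normal mixture.

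Section 2 defines the weighted matrices. Section 3 gives a small exact example, the lower bound, and its consequence for the estimated eigenvectors. Section 4 compares with other methods, and Section 5 discusses the limits of the results. The longer proofs are in the appendices.

## 2. Weighted kurtosis matrices

Let $X$ have mean $\mu$ and covariance matrix $\Sigma$. Put $Z=\Sigma^{-1/2}(X-\mu)$ and $R=Z^TZ$. A *weight* is a measurable real function $w$ with $Ew(R)^2<\infty$, and its matrix is
$$K_w=E[w(R)ZZ^T].$$
The choice $w(t)=t$ gives the kurtosis matrix of [4,10,12], and $w(t)=e^{-\beta t/2}$ gives, up to a factor, matrices used in [3,5,14]. We allow $w$ to change sign and to depend on $p$ and on the distribution of $X$.

For a sample $x_1,\dots,x_n$, let $\bar x$ and $S$ be the mean and the covariance matrix with divisor $n$. Define
$$\hat R_l=(x_l-\bar x)^TS^{-1}(x_l-\bar x),\qquad \tilde K=\frac1n\sum_{l=1}^nw(\hat R_l)(x_l-\bar x)(x_l-\bar x)^T.$$
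The estimator of $K_w$ is $S^{-1/2}\tilde KS^{-1/2}$. In the original variables, its eigenvectors give the directions $d\ne0$ that solve
$$\tilde Kd=\lambda Sd.\tag{1}$$
These do not change if $w$ is shifted or multiplied by a nonzero constant.

As in [12], we assess a direction by the proportion of projected variance explained by the groups, $\phi(d)=d^TBd/d^T\Sigma d$, where $B$ is the covariance matrix of the group means. The values of $\phi$ at the solutions of (1) are affine invariant.

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, and $C,c$ are positive constants that may change from line to line.

## 3. The eigenvectors under different scatter matrices

In the mixtures below, the last coordinates of $Z$ form a standard normal vector $G$, independent of the other coordinates and of the group. We call them *noise coordinates*. They share the eigenvalue $\lambda_0=E[w(R)G_1^2]$. The first axis $e_1$ will be an eigenvector that separates groups, and its eigenvalue differs from $\lambda_0$ by
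$$\Gamma(w)=E[w(R)(Z_1^2-G_1^2)].$$
This is the integral of $w$ against a finite signed measure. By uniqueness of Laplace transforms, it is determined by the weights $w_s(t)=e^{-st/2}$, $s\ge0$.

Put $u=s/(1+s)$. For $\xi\sim N(b,1+a)$, completing the square gives
$$Ee^{-s\xi^2/2}=\Big(\frac{1-u}{1+au}\Big)^{1/2}\exp\Big\{-\frac{b^2u}{2(1+au)}\Big\},\tag{2}$$
$$E\Big[\Big(\xi^2-\frac1{1+s}\Big)e^{-s\xi^2/2}\Big]=\Big(\frac{1-u}{1+au}\Big)^2\,[b^2+a(1+au)]\;Ee^{-s\xi^2/2}.\tag{3}$$
In particular, $G_1^2$ may be replaced by $1/(1+s)$ in $\Gamma(w_s)$.

### 3.1. An exact cancellation

A small example shows how the scatter matrices can cancel the effect of the means.

**Proposition 1.** *Let $p\ge5$ and $a>0$. Consider the mixture, in equal proportions, of the four groups*
$$N\big(\pm ae_1,\;I+a^2(e_3e_3^T+e_4e_4^T)\big),\qquad N(\pm ae_2,\;I).$$
*For every weight, $e_1$ belongs to the eigenspace of $\lambda_0$. Hence the first two groups have the same distribution after projection onto the orthogonal complement of that eigenspace.*

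**Proof.** By sign symmetry $K_w$ is diagonal. Put $\rho=a^2/(2+a^2)$. After standardization all four means have squared length $2\rho$, and coordinates 1 and 2 have variance $1-\rho$ in every group. Coordinates 3 and 4 have variance $1+\rho$ in the first pair of groups and $1-\rho$ in the second.

By (2), the expectations of $w_s(R)$ in the two pairs are in the ratio $(1-\rho u):(1+\rho u)$. For $Z_1$, the bracket in (3) equals $\rho(1+\rho u)$ in the first pair and $-\rho(1-\rho u)$ in the second. Thus $\Gamma(w_s)=0$ for all $s\geq 0$, and so $\Gamma=0$. □

This example hides one of two Fisher directions, and uses very different scatter matrices. We now hide the whole of Fisher's subspace, approximately, with nearly equal ones.

### 3.2. Three groups with nearly equal scatter matrices

Fix $1/2\le\rho<1$ and $0<\eta\le1/4$. Let the group label $J$ be uniform on $\{-1,0,1\}$. Write $Z=(Z_1,Y,G)$ with $Y\in\mathbb R^r$, $G\in\mathbb R^m$, $m\ge1$ and $p=1+r+m$. Given $J=i$, the three blocks are independent and
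$$Z_1\sim N\big(i\sqrt{3\rho/2},\,1-\rho\big),\qquad Y\sim N(0,I+A_i),\qquad G\sim N(0,I).$$
The matrices $A_i$ are diagonal and satisfy
$$A_{-1}+A_0+A_1=0,\qquad\|A_i\|\le\eta,\qquad A_1\text{ and }A_{-1}\text{ have the same diagonal up to order}.\tag{4}$$
We denote by $\mathcal M(p,\rho,\eta)$ the family of these mixtures and their nonsingular affine images.

The vector $Z$ is standardized. Fisher's subspace is spanned by $e_1$, and $\phi(d)=\rho d_1^2$ for a unit vector $d$. The groups are therefore as well separated as we wish when $\rho$ is near one. Their covariance matrices $V_i$, with average $V$, satisfy $(1-\eta)V\preceq V_i\preceq(1+\eta)V$.

The law of $Z$ is invariant under a sign change of any coordinate but the first. By (4), $(Z_1,R)$ and $(-Z_1,R)$ also have the same law. Hence, for every weight,
$$K_w\text{ is diagonal},\qquad E[w(R)Z]=0.\tag{5}$$
So Fisher's direction is always an eigenvector, and the question is whether its eigenvalue stands out. Since the scale of $w$ is arbitrary, we measure the best that any weight can do by
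$$\Theta=\sup_w\frac{\Gamma(w)^2}{\operatorname{var}w(R)},$$
the supremum being over weights with positive variance.

If all $A_i=0$, the kurtosis matrix has $\Gamma=-3\rho^2/2$ and $\operatorname{var}R\le2p$, so that $\Theta\ge c/p$. Small differences between the scatter matrices can reduce this below every power of $p$.

**Theorem 1.** *There are absolute constants $C_0>204$ and $c_0>0$ such that the following holds for $1/2\le\rho<1$ and $0<\eta\le1/4$.*

*(a) If $D\ge1$ is an integer with $(C_0/\eta)^D\le p$, then some mixture in $\mathcal M(p,\rho,\eta)$ has $r\le(204/\eta)^D$ and*
$$\Theta\le(C_0D/p)^{D+1}.$$

*(b) If $j\ge1$ is an integer with $2p\eta^j\le1$, then every mixture in $\mathcal M(p,\rho,\eta)$ has*
$$\Theta\ge(c_0/p)^j.$$

The mixture is constructed in Appendix A and the theorem is proved in Appendix B. Taking the largest admissible $D$ and the smallest admissible $j$ gives the following.

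**Corollary 1.** *Let $\Theta_*$ be the infimum of $\Theta$ over $\mathcal M(p,\rho,\eta)$, and let $p\to\infty$. For fixed $\eta\le1/4$,*
$$\frac{1+o(1)}{\log(C_0/\eta)}\le\frac{\log(1/\Theta_*)}{\log^2p}\le\frac{1+o(1)}{\log(1/\eta)}.$$
*If $\eta=p^{-\gamma}$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, then $\Theta_*$ is of exact order $p^{-\lfloor1/\gamma\rfloor-1}$.*

To interpret the bound, exchange the coordinates $Z_1$ and $G_1$. The new mixture has a Fisher direction orthogonal to the old one, and the same distribution of $R$. Yet each $K_w$ changes in norm by at most $\{\Theta\operatorname{var}w(R)\}^{1/2}$. No collection of weighted matrices known only to that accuracy can tell the two mixtures apart.

### 3.3. The eigenvectors of the estimated matrix

Consider a sequence of mixtures and weights indexed by $p$, normalized so that $Ew(R)=0$ and $Ew(R)^2=1$. We call the weights *regular* if they are twice continuously differentiable on $[0,\infty)$ and $Ew^*(R)^8$ is bounded in $p$, where
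$$w^*(t)=\sup_{t'\ge0,\ |t'-t|\le1}\big(|w(t')|+|w'(t')|+|w''(t')|\big).$$
On the mixtures of Theorem 1(a), the kurtosis weight is regular after normalization. So are the weights $e^{-\beta t/2}$ with $0<\beta=O(p^{-1/2})$, a range that includes the choice in [3].

**Theorem 2.** *Consider mixtures in $\mathcal M(p,\rho,\eta)$ with $p\to\infty$ and $r/p\to0$, and regular weights. Suppose that $p^8\le n\le e^p$ and $n\Theta/p\to0$. Then*
$$\max\{\phi(d):d\text{ solves }(1)\}\longrightarrow0\quad\text{in probability}.$$

The proof is in Appendix C. For fixed $\eta$ and the largest admissible $D$, the mixtures of Theorem 1(a) have $r/p\le(204/C_0)^D\to0$. This gives our main consequence.

**Corollary 2.** *Fix $1/2\le\rho<1$, $0<\eta\le1/4$ and $0<c<1/\log(C_0/\eta)$. There are mixtures in $\mathcal M(p,\rho,\eta)$, one for each large $p$, such that the conclusion of Theorem 2 holds for all regular weights and all sample sizes with*
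$$p^8\le n\le p^{c\log p}.$$

The maximum is over all eigenvectors, so no rule for selecting one of them avoids the failure. Along each of them the three groups have asymptotically equal means, and variances within a factor $1\pm\eta$ of their average.

## 4. Comparison with other methods

### 4.1. Comparison with the kurtosis directions of Peña and Prieto [11]

The fourth moments of these mixtures do identify Fisher's direction, with polynomially many observations.

**Proposition 2.** *Consider any mixtures in $\mathcal M(p,\rho,\eta)$, and let $\hat d$ be a global minimizer of the sample kurtosis coefficient of $d^TX$. If $n/p^4\to\infty$, then $\phi(\hat d)-\rho\to0$ in probability.*

**Proof.** Take $X=Z$ and a unit vector $d$. Put $x=d_1^2$ and $v_i=d_Y^TA_id_Y$, where $d_Y$ is the part of $d$ in the block $Y$. Then $\sum_iv_i=0$ and $|v_i|\le\eta(1-x)$. Conditioning on $J$, the kurtosis $\kappa_d$ satisfies
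$$\kappa_d-3=-\tfrac32\rho^2x^2-3\rho xv_0+3\operatorname{var}(v_J)\ge-\tfrac32\rho^2x,$$
because $\eta\le\rho/2$. Thus $\kappa_d-\kappa_{e_1}\ge\frac32\rho^2(1-d_1^2)$.

The sample moment tensors of orders up to four differ from their expectations by $O_P(p^2/\sqrt n)$ in Frobenius norm. The sample kurtosis therefore differs from $\kappa_d$ by $o_P(1)$, uniformly in $d$, and $\hat d_1^2\to1$ in probability. □

Corollary 2 and Proposition 2 give a superpolynomial separation between the two approaches compared in [12]. The separation concerns sample size; we make no claim about the cost of the minimization.

### 4.2. Comparison with the guarantees in [3] and [14]

The algorithm of Brubaker and Vempala [3] looks for a separating direction in a weighted mean or in a weighted covariance matrix. Their condition forces the group means to be affinely independent. In our example the weighted mean vanishes by (5), and the weighted covariance is subject to Theorems 1 and 2. Thus, already for three groups, this way of finding directions does not extend to collinear means.

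Tan and Vershynin [14] guarantee that their method finds some non-normal direction. There is no conflict, because the coordinates of $Y$ are non-normal although they do not separate the means.

## 5. Discussion

A variation of the kurtosis matrix that handles all mixtures with different scatter matrices must do more than change the weight attached to the Mahalanobis distance. The obstacle lies in the method, since mixtures of a fixed number of normal distributions can be learned in polynomial time [9].

Our results do not cover robust standardizations, pairwise differences, or procedures with several stages. In particular, the scatter matrices of the example are close in spectral norm but not in Frobenius norm, and a quadratic rule on the block $Y$ could exploit this. Theorem 1(b) shows optimality within $\mathcal M(p,\rho,\eta)$ only; larger families may be worse. Theorem 2 does not cover $n<p^8$, or exponential weights with fixed $\beta$, although Theorem 1 applies to those weights. Finally, the constants are large, so the main example describes a high-dimensional worst case.

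## Appendix A. Construction of the mixture

**The gap for exponential weights.** Let $M_i=E[w_s(R)\mid J=i]$. By (2) and (4), $M_1=M_{-1}=q(u)M_0$, where
$$q(u)=\exp\Big\{-\frac{3\rho u}{4(1-\rho u)}\Big\}\Big\{\frac{\det(I+uA_0)}{\det(I+uA_1)}\Big\}^{1/2}.$$
For $Z_1$, the bracket in (3) equals $\rho(1+2\rho u)/2$ in the outer groups and $-\rho(1-\rho u)$ in the middle one. Therefore
$$\Gamma(w_s)=M_0\Psi(u),\qquad\Psi(u)=\frac\rho3\Big(\frac{1-u}{1-\rho u}\Big)^2\big[(1+2\rho u)q(u)-(1-\rho u)\big].\tag{6}$$
The function $\Psi$ is analytic in a neighbourhood of the closed unit disc. For $|u|<1/2$, expanding the logarithm of $(1+2\rho u)q(u)/(1-\rho u)$ gives
$$\Psi(u)=\frac{\rho(1-u)^2}{3(1-\rho u)}\big(e^{h(u)}-1\big),\qquad h(u)=\sum_{j\ge1}\frac{(-1)^{j-1}}{2j}(\tau_j-t_j)u^j,\tag{7}$$
where
$$\tau_j=2(2\rho)^j+(3j/2-2)(-\rho)^j,\qquad t_j=\operatorname{tr}A_1^j-\operatorname{tr}A_0^j.$$
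The means contribute $\tau_j$ and the scatter matrices contribute $t_j$. Since $|3j/2-2|\le2^{j-1}$ and $1/2\le\rho<1$,
$$3/2\le\tau_j\le\tfrac52\,2^j.\tag{8}$$

**Lemma 1.** *For every $D\ge1$ there are diagonal matrices of order $r\le(204/\eta)^D$ that satisfy (4) and $t_j=\tau_j$ for $j=1,\dots,D$.*

**Proof.** We use the classical device of perturbing a Chebyshev polynomial so that its roots stay real. Let $P(x)=T_D(2x/\eta)$, with roots $y_1,\dots,y_D\in(-\eta/2,\eta/2)$. Put
$$\nu=\lceil(17/\eta)^D\rceil,\qquad f(x)=-\frac1{3\nu}\sum_{j=1}^D\frac{\tau_j}{jx^j},$$
and let $\tilde P$ be the polynomial part of the Laurent series of $Pe^f$.

On $|x|=4$, (8) gives $|f|\le5\log 2/(6\nu)$, so $|e^f-1|\le0.8/\nu$. On the same circle $|P|\le\nu$, because $|T_D(z)|\le(2|z|+1)^D$. For $|x|\le\eta/2$, Cauchy's formula then gives
$$|\tilde P(x)-P(x)|=\frac1{2\pi}\Big|\oint_{|\zeta|=4}\frac{P(\zeta)(e^{f(\zeta)}-1)}{\zeta-x}\,d\zeta\Big|\le\frac{4\times0.8}{4-1/8}<1.$$
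The polynomial $P$ alternates between $1$ and $-1$ at $D+1$ points of $[-\eta/2,\eta/2]$. Hence the real polynomial $\tilde P$ has $D$ roots $x_1,\dots,x_D$ in that interval.

The two polynomials have the same degree and leading coefficient, and $\log(\tilde P/P)=f+O(x^{-D-1})$ at infinity. Comparing coefficients,
$$3\nu\sum_{l=1}^D(x_l^j-y_l^j)=\tau_j,\qquad j=1,\dots,D.$$

For each $l$, put $x=x_l$, $y=y_l$ and $z=-x-y$, so that $|z|\le\eta$. Use $\nu$ copies of the following six diagonal entries:
$$\begin{array}{c|cccccc}A_1&x&x&z&z&x&y\\A_0&y&y&y&y&z&z\\A_{-1}&z&z&x&x&y&x\end{array}$$
Each column sums to zero, and the first and last rows agree up to order, so (4) holds. Each copy contributes $3(x^j-y^j)$ to $t_j$, so $t_j=\tau_j$ for $j\le D$. Finally, $r=6D\nu\le12D(17/\eta)^D\le(204/\eta)^D$. □

## Appendix B. Proof of Theorem 1

**Part (a).** Take the matrices of Lemma 1. Then $r\le204p/C_0$, so $m\ge p/2\geq 2$ if $C_0$ is large. Write $\Psi(u)=\sum_j\Psi_ju^j$.

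We first pass from exponential weights to all weights. Let $Q=G^TG\sim\chi^2_m$ and $\alpha=m/2$. Define
$$\omega_j=\frac{j!}{\alpha(\alpha+1)\cdots(\alpha+j-1)},\qquad\ell_j(Q)=\omega_jL_j^{(\alpha-1)}(Q/2),$$
where $L_j^{(\alpha-1)}$ is the Laguerre polynomial. The orthogonality relation and Rodrigues' formula [13, Section 5.1] give
$$E[\ell_j(Q)\ell_k(Q)]=\omega_j1_{\{j=k\}},\qquad E[e^{-sQ/2}\ell_j(Q)]=u^jEe^{-sQ/2}.$$

Since $\omega_j\le1$ and $\sum\Psi_j^2<\infty$, the series $\psi(Q)=\sum_j\Psi_j\ell_j(Q)$ converges in $L^2$. In the middle group $Q$ is independent of $R-Q$, so
$$E[w_s(R)\psi(Q)\mid J=0]=M_0\Psi(u)=\Gamma(w_s),\qquad s\ge0.$$
By uniqueness of Laplace transforms, $\Gamma(w)=E[w(R)\psi(Q)\mid J=0]$ for every weight. We may centre $w$, because $\Gamma(1)=0$. The Cauchy–Schwarz inequality and $P(J=0)=1/3$ then give
$$\Theta\le3\sum_j\Psi_j^2\omega_j.\tag{9}$$

Next we show that
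$$\Psi_j=0\ \ (j\le D),\qquad|\Psi_j|\le C\,10^{3j},\qquad\sum_j\Psi_j^2\le Ce^r.\tag{10}$$
The first claim follows from (7) and Lemma 1.

For the second, $|t_j|\le2r\eta^j\le2\cdot204^j$ when $j>D$. Together with (8), this shows that $h$ and $\Psi$ are bounded by an absolute constant on $|u|\le10^{-3}$. Cauchy's estimate gives the claim.

For the third, let $|u|=1$. Then $|1-u|\le2|1-\rho u|$ and $\operatorname{Re}\{\rho u/(1-\rho u)\}\ge-1/2$. Hence $|q(u)|\le e^{3/8}(5/3)^{r/2}$, and $|\Psi(u)|\le Ce^{r/2}$ by (6). Parseval's identity completes the proof of (10).

Now $\omega_{j+1}/\omega_j\le\min\{1,(j+1)/\alpha\}$. Let $j_0=\lfloor\alpha/(2\cdot10^6)\rfloor$. Up to $j=j_0$, the numbers $10^{6j}\omega_j$ at least halve at each step. The terms of (9) with $j\le j_0$ therefore contribute at most
$$C\,10^{6(D+1)}\omega_{D+1}\le(CD/p)^{D+1}.$$
The terms with $j>j_0$ contribute at most $Ce^r\omega_{j_0}\le Ce^r2^{-j_0}$. If $C_0$ is large, this is at most
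$$Ce^{-cp}\le C\,(D+1)!/(cp)^{D+1}\le(CD/p)^{D+1}.$$
These constants do not increase with $C_0$, so enlarging $C_0$ proves (a).

**Part (b).** We have $|t_j|\le2p\eta^j\le1$, so $|\tau_j-t_j|\ge1/2$ by (8). By (4), $\operatorname{tr}A_{\pm1}=t_1/3$ and $\operatorname{tr}A_0=-2t_1/3$. Consequently
$$|E(R\mid J=i)-p|\le1+|t_1|,\qquad\operatorname{var}R\le C(p+t_1^2).\tag{11}$$

Suppose first that $|\tau_1-t_1|\ge1$. Differentiating (6) at $s=0$ shows that the weight $w(t)=t$ has $\Gamma(w)=-\rho(\tau_1-t_1)/3$. By (11), $\Theta\ge c/p$, which suffices.

Suppose now that $|\tau_1-t_1|<1$. Consider the circle $|u|=c_1/\sqrt p$, with $c_1$ a small absolute constant. Identity (6) holds there by analytic continuation. From (7), (8) and $|t_l|\le2p$ we get $|h|\le1/2$ on the circle, and therefore $|\Psi|\ge c|h|$. By Cauchy's estimate for the $j$th coefficient of $h$, some point $u$ of the circle has
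$$|h(u)|\ge(c_1/\sqrt p)^j/(4j).$$

At this point take $s=u/(1-u)$ and the complex function $w(t)=e^{-s(t-p)/2}$. By (2) and (11),
$$\log E[e^{-s'(R-p)/2}\mid J=i]=O(|s'|+p|s'|^2)$$
for small complex $s'$. Taking $s'=s$ gives $|E[w(R)\mid J=0]|\ge c$, and taking $s'=2\operatorname{Re}s$ gives $E|w(R)|^2\le C$. By (6), $|\Gamma(w)|\ge c|\Psi(u)|$. The real or the imaginary part of $w$ now shows that
$$\Theta\ge c\,j^{-2}(c_1^2/p)^j\ge(c_0/p)^j.\qquad\square$$

## Appendix C. Proof of Theorem 2

By invariance we take $X=Z$, with observations $z_l$ and $R_l=z_l^Tz_l$. Constants may now depend on the bound for $Ew^*(R)^8$. Put
$$\varepsilon=\sqrt{p/n},\qquad H=\frac1n\sum_lz_lz_l^T-I,\qquad K^0=\frac1n\sum_lw(R_l)z_lz_l^T.$$

The projections of $Z$ on unit vectors are uniformly sub-Gaussian. For such isotropic vectors, $\|H\|=O_P(\varepsilon)$ when $n\ge p$ [16, Theorem 4.6.1]. Also $\|\bar z\|=O_P(\varepsilon)$, and each entry of $H$ or $\bar z$ has mean square $O(1/n)$. We have $ER^k\le C_kp^k$ and $Ee^{cR}\le e^{Cp}$, so $n\le e^p$ gives $\max_lR_l=O_P(p)$. Finally, by Cauchy–Schwarz,
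$$\|K_w\|\le C,\qquad|\lambda_0|=|E[w(R)(Q/m-1)]|\le\sqrt{2/m}.$$

**Step 1: $\|\tilde K-K^0\|=o_P(\varepsilon)$.** Let $g(z)=2\bar z^Tz+z^THz$. Since $S^{-1}=I-H+O_P(\varepsilon^2)$, we have, uniformly in $l$,
$$\hat R_l=R_l-g(z_l)+O_P(p\varepsilon^2),\qquad g(z_l)=O_P(p\varepsilon)=o_P(1).$$
Taylor's formula gives
$$w(\hat R_l)=w(R_l)-w'(R_l)g(z_l)+w^*(R_l)\,O_P(p^2\varepsilon^2).$$
By this and (5), $n^{-1}\sum_lw(\hat R_l)z_l=O_P(p^{3/2}\varepsilon)$. Dropping $\bar z$ from the outer products in $\tilde K$ therefore costs $O_P(p^{3/2}\varepsilon^2)$.

For $k=3,4$, the tensor $n^{-1}\sum_lw'(R_l)z_l^{\otimes k}$ differs from its expectation by $O_P(p^2/\sqrt n)$ in Frobenius norm. The Frobenius norm of $H$ is $O_P(p/\sqrt n)$. Consequently
$$\tilde K=K^0-\Xi+O_P(p^3\varepsilon^2),\qquad\Xi=E[w'(R)g(Z)ZZ^T],$$
where $H$ and $\bar z$ are held fixed in the expectation. The remainder is $o_P(\varepsilon)$ because $n\ge p^8$.

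To bound $\Xi$, let $f$ be a monomial of degree at most four in $Z$. Let $Q'$ be the sum of squares of $m'=m-4$ noise coordinates absent from $f$. Integration by parts against the density of $Q'$ gives
$$E[w'(R)f]=E\Big[w(R)f\Big(\frac12-\frac{m'-2}{2Q'}\Big)\Big]=O(p^{-1/2}).\tag{12}$$
The bound holds because the factor in parentheses is independent of $f$ and has second moment $1/\{2(m'-4)\}$. By sign symmetry, (12) vanishes unless every coordinate other than the first has even degree in $f$.

The part of $\Xi$ involving $\bar z$ thus has $O(p)$ nonzero entries, each equal to $O(p^{-1/2})$ times one coordinate of $\bar z$. Its norm is $O_P(n^{-1/2})=o_P(\varepsilon)$.

For the part involving $H$, put $c_{ab}=E[w'(R)Z_a^2Z_b^2]=O(p^{-1/2})$. The off-diagonal entries are $2c_{ab}H_{ab}$, and $c_{ab}$ has a common value $c_*$ for distinct noise coordinates. The off-diagonal part is therefore $2c_*(H-\operatorname{diag}H)$ plus a matrix with $O(p(r+1))$ nonzero entries, each of mean square $O(1/(pn))$. Both terms are $o_P(\varepsilon)$.

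The diagonal entries are $\sum_bc_{ab}H_{bb}$. For each $a$, the coefficient $c_{ab}$ is the same for all noise coordinates $b\ne a$. Hence all these entries are bounded by
$$Cp^{-1/2}\Big(\Big|\sum_{b>r+1}H_{bb}\Big|+\sum_{b\le r+1}|H_{bb}|+\|H\|\Big)=O_P\Big(\frac{\sqrt p+r}{\sqrt{pn}}\Big)=o_P(\varepsilon).$$

**Step 2: the spectral measure at $e_1$.** Write
$$N=\varepsilon^{-1}(K^0-\lambda_0I)=N_0+\sum_{l=1}^nU_l,\qquad U_l=\frac{w(R_l)z_lz_l^T-K_w}{\sqrt{np}}.$$
The matrix $N_0=\varepsilon^{-1}(K_w-\lambda_0I)$ is diagonal. Its entries $\theta_a$ vanish at the noise coordinates, and $\theta_1^2\le n\Theta/p\to0$. The $U_l$ are independent and centred, with
$$nE\|U_1\|^3\le Cp^{3/2}n^{-1/2}\to0,\qquad nE\|U_1\|^4\le Cp^2/n\to0.$$

For an interval $\mathcal I$, let $\Pi_{\mathcal I}$ be the spectral projection of $N$, and put $\mu_n(\mathcal I)=\|\Pi_{\mathcal I}e_1\|^2$. We show that $\mu_n$ tends to the semicircle law on $[-2,2]$, using the standard leave-one-out resolvent method (see [1]).

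Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Let $F=(N-\zeta I)^{-1}$ and $F'=(N-U_1-\zeta I)^{-1}$. Both have norm at most $1/\operatorname{Im}\zeta$, $F'$ is independent of $z_1$, and
$$F=F'-F'U_1F'+O(\|U_1\|^2).\tag{13}$$
In the rest of this step we write $Z$ for $z_1$ and $w$ for $w(R_1)$. The Efron–Stein inequality and (13) give, uniformly in $a$,
$$\operatorname{var}F_{aa}\le nE|F_{aa}-F'_{aa}|^2\le\frac Cp\big(1+E[w^2|Z^TF'e_a|^4]\big)+o(1)=o(1).\tag{14}$$

Let $a$ be 1 or a noise coordinate. From $(N-\zeta I)F=I$ and (13),
$$1+(\zeta-\theta_a)EF_{aa}=nE[e_a^TU_1Fe_a]=-\frac1pE\big[w^2Z_a(Z^TF'Z)(Z^TF'e_a)\big]+o(1).\tag{15}$$
Here the terms containing $K_w$ contribute $O(1/p)$.

Conditioning on $F'$ and on the group, $Z^TF'Z-\operatorname{tr}F'$ has $L^2$ norm $O(\sqrt p+r)=o(p)$. By Hölder's inequality we may replace $Z^TF'Z$ by $\operatorname{tr}F'$ in (15). By (5), $E[w^2Z_aZ^T]=E[w^2Z_a^2]\,e_a^T$. Moreover $E[w^2Z_a^2]=1+o(1)$, since
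$$|E[w^2G_1^2]-1|=|E[w^2(Q/m-1)]|\le Cm^{-1/2},\qquad|\Gamma(w^2)|\le C\Theta^{1/2}\to0.$$
Put $\bar F=E\operatorname{tr}F/p$. Using (14), equation (15) becomes
$$1+(\zeta+\bar F)EF_{aa}=o(1),$$
uniformly over these $a$.

Averaging over the $m=p-o(p)$ noise coordinates gives $1+\zeta\bar F+\bar F^2=o(1)$. Since $\operatorname{Im}\bar F\ge0$, $\bar F$ tends to the root $\sigma(\zeta)$ of $1+\zeta\sigma+\sigma^2=0$ in the upper half-plane. This root is the Stieltjes transform of the semicircle law. Taking $a=1$ and using (14), $F_{11}\to\sigma(\zeta)$ in probability.

As $F_{11}$ is the Stieltjes transform of $\mu_n$, this proves weak convergence in probability. The limit has a continuous distribution function, so the convergence is uniform over all intervals.

**Step 3: conclusion.** Let $d$ be a unit solution of (1), and put $x=(\lambda-\lambda_0)/\varepsilon$. Then
$$(N-xI)d=\varepsilon^{-1}\{(K^0-\tilde K)d+\lambda(S-I)d\}.$$
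We have $|\lambda|\le\sqrt{2/m}+\varepsilon|x|$ and $\|S-I\|=O_P(\varepsilon)$. With Step 1, this gives $\|(N-xI)d\|\le\xi_n(1+|x|)$, where $\xi_n=o_P(1)$ does not depend on $d$.

Fix $0<\delta<1/2$, and let $\mathcal I$ be the interval with centre $x$ and radius $\delta(1+|x|)$. Then $\|d-\Pi_{\mathcal I}d\|\le\xi_n/\delta$. If $\mathcal I$ meets $[-2,2]$, then $|x|\le5$. The semicircle density is at most $1/\pi$, so the semicircle mass of $\mathcal I$ is always at most $4\delta$. By Step 2, uniformly in $d$,
$$|d_1|\le\mu_n(\mathcal I)^{1/2}+\xi_n/\delta\le2\sqrt\delta+o_P(1).$$
Since $\delta$ is arbitrary and $\phi(d)=\rho d_1^2$, the theorem follows. □

**Regularity of the usual weights.** The mixtures of Theorem 1(a) have $t_1=\tau_1$. By (2) and (11), $E\exp\{b|R-p|/\sqrt p\}$ is then bounded for each fixed $b$ and all large $p$. Since $\operatorname{var}R\ge2m$, the kurtosis weight is regular.

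Now let $w(t)=e^{-\beta(t-p)/2}-1$ with $0<\beta=O(p^{-1/2})$. The same bound shows that $w^*(R)$ has $L^8$ norm $O(\beta\sqrt p)$. Conditioning on $(Z_1,Y)$ and using $Ee^{-\beta Q/2}=(1+\beta)^{-m/2}$ gives $\operatorname{var}w(R)\ge c\beta^2p$. This weight is therefore regular after normalization.

## References

[1] Z. Bai, J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, second ed., Springer, 2010.

[2] C. Becquart, A. Archimbaud, A. Ruiz-Gazen, L. Prilć, K. Nordhausen, Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups, arXiv:2409.17631.

[3] S.C. Brubaker, S.S. Vempala, Isotropic PCA and affine-invariant clustering, in: Proc. FOCS, 2008; arXiv:0804.3575.

[4] J.F. Cardoso, Source separation using higher order moments, in: Proc. ICASSP, vol. 4, 1989, pp. 2109–2112.

[5] H. Caussinus, A. Ruiz-Gazen, Projection pursuit and generalized principal component analysis, in: New Directions in Statistical Data Analysis and Robustness, Birkhäuser, 1993, pp. 35–46.

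[6] D. Davis, M. Díaz, K. Wang, Clustering a mixture of Gaussians with unknown covariance, arXiv:2110.01602.

[7] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Proc. FOCS, 2017.

[8] C. Mao, A.S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.

[9] A. Moitra, G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, in: Proc. FOCS, 2010.

[10] T.F. Móri, V.K. Rohatgi, G.J. Székely, On multivariate skewness and kurtosis, Theory Probab. Appl. 38 (1993) 547–551.

[11] D. Peña, F.J. Prieto, Cluster identification using projections, J. Amer. Statist. Assoc. 96 (2001) 1433–1445.

[12] D. Peña, F.J. Prieto, J. Viladomat, Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure, J. Multivariate Anal. 101 (2010) 1995–2007.

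[13] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, 1975.

[14] Y.S. Tan, R. Vershynin, Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods, in: Proc. COLT, 2018; arXiv:1704.01041.

[15] D.E. Tyler, F. Critchley, L. Dümbgen, H. Oja, Invariant co-ordinate selection (with discussion), J. R. Stat. Soc. Ser. B 71 (2009) 549–592.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
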